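# A short convergence proof for P-type and R-type augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Wang and Li for their P-type and R-type augmented Lagrangian methods. The hypotheses are theirs: the problem is feasible, the objective is bounded below (as are the constraint functions in the R-type case), the relaxations are solved globally up to errors tending to zero, and the penalty parameter tends to infinity fast enough relative to the multipliers. Every limit point of the iterates is then a global solution, and the objective values tend to the optimal value if and only if the perturbation function is lower semicontinuous at zero. We obtain both conclusions, for both methods, from one explicit inequality. The proof uses no subsequence, no auxiliary sequence of points and no argument by contradiction.

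**Keywords** Augmented Lagrangian function · Global convergence · Global optimization · Penalty function · Perturbation function

## 1 Introduction

Let $f,g_1,\dots,g_m$ be continuous real functions on $\mathbb R^n$. Our subject is the problem

$$(P)\qquad \min f(x)\quad\text{s.t. } g_i(x)\le 0,\ i=1,\dots,m,$$

which is assumed to be feasible. Its set $X^*$ of global solutions may be empty. We measure the constraint violation at $x$ by

$$v(x)=\max\{0,g_1(x),\dots,g_m(x)\}.$$

Augmented Lagrangian methods replace $(P)$ by a sequence of unconstrained problems. For the quadratic augmented Lagrangian, Rockafellar [5] developed the nonconvex duality theory and identified the optimal dual value with the lower limit of the perturbation function at zero. The link between lower semicontinuity of that function and a zero duality gap is studied more generally in [2,6]. Convergence to global solutions without an assumption of bounded multipliers was obtained by Luo, Sun and Li [4] for several modified methods.

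Wang and Li [7] introduced two broad classes of augmented Lagrangians, of P-type and R-type, with corresponding methods PALM and RALM. Their main convergence result [7, Theorems 1–4] allows arbitrary nonnegative multipliers and needs no constraint qualification. Their proof for PALM rests on three lemmas, one of which establishes asymptotic feasibility by contradiction along subsequences. The two directions of the semicontinuity criterion are then proved separately, necessity by a second contradiction and a diagonal choice of auxiliary points. The analogous proofs for RALM are omitted.

The closest later work that we know is Dolgopolik's universal convergence theorem [3, Theorem 1], which is applied to a PALM multiplier algorithm in [3, Sect. 4.4]. It covers far more methods than we do, and it already identifies the limit of the objective values when there is a duality gap. However, it takes asymptotic feasibility as a hypothesis, to be proved separately for each method. Its lower estimate uses subsequences and two cases [3, Lemma 2]. Its sharp upper estimate uses a further condition and a diagonal choice of auxiliary points [3, Definition 2 and Corollary 1].

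Our objective is to remove these steps. Let $\beta_+$ be the right limit of the perturbation function at zero. We show that, for each fixed $M>0$, the iterates satisfy

$$f(x^k)+Mv(x^k)\le\beta_++o(1),$$

with an explicit error term. One choice of $M$ then gives asymptotic feasibility together with both bounds on $f(x^k)$. Two observations lead to this inequality. First, letting the perturbation tend to zero while $k$ is *fixed* makes diagonal arguments unnecessary. Second, the augmented Lagrangians dominate each linear penalty function $f+Mv$ up to a constant that tends to zero.

The first observation is the easy half of the dual value formula of [5] (see also [2]), and linear penalty functions are classical [8]. Our contribution is the short proof obtained by combining them. We claim no novelty for the value of the limit, and no result of the cited papers is used in our proofs.

Section 2 recalls the two classes of functions. Section 3 states the methods and proves the convergence theorem. Sections 4 and 5 deduce the global convergence of the associated multiplier algorithms and the saddle point theorems for these two classes. The separate results of [7] on V-type functions, limits of multipliers and second-order conditions are not treated.

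## 2 Two classes of augmented Lagrangian functions

Fix $a\in(0,+\infty]$ and a continuous function $Q:(-\infty,a)\times[0,+\infty)\to\mathbb R$. For $\lambda\in\mathbb R^m_+$ and $c>0$, put

$$L(x,\lambda,c)=\begin{cases}f(x)+\dfrac1c\displaystyle\sum_{i=1}^mQ(cg_i(x),\lambda_i),& cv(x)<a,\\[2mm] +\infty,&\text{otherwise.}\end{cases}$$

We keep the labels of [7] but list only the properties that we need. Those common to both classes are:

$(H_1)$ $Q(\cdot,t)$ is nondecreasing and $Q(0,t)=0$ for each $t\ge0$, and $Q(s,0)\ge0$ for each $s<a$.

$(H_3)$ If $a=+\infty$, then $Q(s,t)/s\to+\infty$ as $s\to+\infty$, uniformly in $t\ge0$.

### 2.1 P-type functions

**Definition 1** We say that $L$ is of *P-type* if $Q$ satisfies $(H_1)$, $(H_3)$ and

$(H_2)$ there is a real function $r$ such that $Q(s,t)\ge r(t)$ for all $s<a$ and $t\ge0$.

**Example 1** The quadratic augmented Lagrangian has $a=+\infty$, $Q(s,t)=\frac12(\max\{0,s+t\}^2-t^2)$ and $r(t)=-t^2/2$.

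### 2.2 R-type functions

**Definition 2** We say that $L$ is of *R-type* if $Q$ satisfies $(H_1)$, $(H_3)$ and

$(H_2')$ $Q(s,t)/s\to0$ as $s\to-\infty$, for each $t\ge0$.

**Example 2** The modified Frisch function has $a=1$ and $Q(s,t)=-t\ln(1-s)$.

Every function of P-type or R-type in the sense of [7] is of the same type in our sense.

## 3 Convergence of the augmented Lagrangian methods

### 3.1 PALM and RALM

Both methods require the first assumption below. Only RALM requires the second.

**Assumption 1** $f_*=\inf_x f(x)>-\infty$.

**Assumption 2** $g_*=\inf_x\min_i g_i(x)>-\infty$.

Under Assumption 2, fix a number $\rho<g_*$. Since $(P)$ is feasible, $\rho<0$. Define

$$d(t)=\begin{cases}|r(t)|&\text{for PALM, where $L$ is of P-type},\\ |Q(\rho c,t)|&\text{for RALM, where $L$ is of R-type},\end{cases}$$

and write $d_i^k$ for its value at $t=\lambda_i^k$ and $c=c_k$.

**PALM and RALM.** Take any multipliers $\lambda^k\in\mathbb R^m_+$ and any tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Choose $c_k>0$ so that

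$$c_k\to+\infty,\qquad \delta_k:=\frac1{c_k}\sum_{i=1}^m d_i^k\to0.\tag{1}$$

Write $L_k=L(\cdot,\lambda^k,c_k)$, and select

$$x^k\in S_k:=\{x\in\mathbb R^n\mid L_k(x)\le\inf L_k+\varepsilon_k\}.$$

The condition on $\delta_k$ is condition (1) of [7] for PALM. For RALM it is condition (15) of [7], because $Q(\rho c_k,\lambda_i^k)\le0$. By $(H_2)$ for PALM, and by monotonicity for RALM,

$$Q(c_kg_i(x),\lambda_i^k)\ge-d_i^k\qquad\text{whenever }c_kv(x)<a.\tag{2}$$

In particular $L_k\ge f_*-\delta_k$, so $S_k\ne\emptyset$ when $\varepsilon_k>0$. The convergence proof makes no further distinction between the two methods.

**Remark 1** The statement of PALM in [7] has the misprint $c_k\to0$; the proofs there use $c_k\to+\infty$. The correction is necessary. In Example 1, take $n=m=1$, $f(x)=\frac12(x-1)^2$, $g_1(x)=x$ and $\lambda^k=0$. The minimizer of $L_k$ is $1/(1+c_k)$, which tends to an infeasible point if $c_k\to0$.

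### 3.2 The convergence theorem

For $\alpha\ge0$, let

$$G(\alpha)=\{x\mid v(x)\le\alpha\},\qquad \beta_f(\alpha)=\inf_{x\in G(\alpha)}f(x),\qquad F(\alpha)=\{x\mid f(x)\le\beta_f(0)+\alpha\}.$$

The perturbation function $\beta_f$ is nonincreasing, and $\beta_f(0)$ is the optimal value of $(P)$. Hence

$$\beta_+:=\lim_{\alpha\downarrow0}\beta_f(\alpha)$$

exists and lies in $[f_*,\beta_f(0)]$. Lower semicontinuity of $\beta_f$ at $0$ means exactly that $\beta_+=\beta_f(0)$.

The two lemmas below are stated in the setting of Sect. 3.1.

**Lemma 1** *For every $k$, $\inf L_k\le\beta_+$.*

*Proof* Let $0<\alpha<a/c_k$. Taking the infimum over $G(\alpha)$ and using the monotonicity of $Q(\cdot,t)$, we get

$$\inf L_k\le\beta_f(\alpha)+\frac1{c_k}\sum_{i=1}^mQ(c_k\alpha,\lambda_i^k).$$

Let $\alpha\downarrow0$ with $k$ fixed. The sum tends to $0$, since $Q$ is continuous and $Q(0,t)=0$. □

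**Lemma 2** *For every $M>0$ there is a constant $b_M>0$ such that, for all $k$ and $x$,*

$$L_k(x)\ge f(x)+Mv(x)-\delta_k-b_M/c_k.$$

*Proof* If $a<+\infty$, let $\sigma=a$. Otherwise use $(H_3)$ to choose $\sigma>0$ with $Q(s,t)\ge Ms$ for all $s\ge\sigma$ and $t\ge0$. With $b_M=M\sigma$ we have

$$Q(s,t)\ge Ms-b_M\qquad(0\le s<a,\ t\ge0),\tag{3}$$

because for $0\le s<\sigma$ the left side is nonnegative and the right side is negative.

We may assume $L_k(x)<+\infty$. If $v(x)>0$, apply (3) to one term of $L_k(x)$ with $g_i(x)=v(x)$, and apply (2) to the others. If $v(x)=0$, apply (2) to all terms. □

The following theorem contains Theorems 1–4 of [7].

**Theorem 1** *Let $\{x^k\}$ be generated by PALM under Assumption 1, or by RALM under Assumptions 1 and 2.*

(a) *For every $\varepsilon>0$, $S_k\subseteq G(\varepsilon)\cap F(\varepsilon)$ for all large $k$.*

(b) *Every limit point of $\{x^k\}$ belongs to $X^*$.*

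(c) *$f(x^k)\to\beta_+$. In particular, $f(x^k)\to\beta_f(0)$ if and only if $\beta_f$ is lower semicontinuous at $0$.*

*Proof* By the two lemmas, for every $M>0$ and every $k$,

$$f(x)+Mv(x)\le\beta_++\varepsilon_k+\delta_k+b_M/c_k\qquad(x\in S_k).\tag{4}$$

Given $\varepsilon>0$, take $M=1+(\beta_+-f_*)/\varepsilon$. For all large $k$ and all $x\in S_k$, (4) gives

$$f(x)+Mv(x)\le\beta_++\varepsilon=f_*+M\varepsilon.$$

Since $f(x)\ge f_*$ and $v(x)\ge0$, it follows that

$$v(x)\le\varepsilon\qquad\text{and}\qquad\beta_f(\varepsilon)\le f(x)\le\beta_++\varepsilon.\tag{5}$$

As $\beta_+\le\beta_f(0)$, this proves (a). The sets $G(\varepsilon)\cap F(\varepsilon)$ are closed and their intersection over $\varepsilon>0$ is $X^*$, so (a) implies (b). For (c), put $x=x^k$ in (5), let $k\to\infty$, and then let $\varepsilon\downarrow0$. □

**Remark 2** Inequality (4) also yields error bounds. Suppose that, for some $\kappa\ge0$, we have $\beta_f(\alpha)\ge\beta_+-\kappa\alpha$ for all $\alpha\ge0$. Then $f(x^k)\ge\beta_+-\kappa v(x^k)$. Taking $M=\kappa+1$ and $\eta_k=\varepsilon_k+\delta_k+b_M/c_k$, we obtain for every $k$

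$$v(x^k)\le\eta_k,\qquad-\kappa\eta_k\le f(x^k)-\beta_+\le\eta_k.$$

**Example 3** Let $n=m=1$, $f(x)=e^{-x^2}$ and $g_1(x)=x^2e^{-x^2}$. Assumptions 1 and 2 hold. The only feasible point is $0$, so $\beta_f(0)=1$, whereas $\beta_f(\alpha)=0$ for every $\alpha>0$. Both methods therefore give $f(x^k)\to0$ and $|x^k|\to\infty$, although $(P)$ has a unique solution.

## 4 Multiplier algorithms

Algorithms 1 and 2 of [7] minimize $L_k$ exactly, update the multipliers by $\lambda_i^{k+1}=Q'_s(c_kg_i(x^k),\lambda_i^k)$, and choose

$$c_k\ge k\max\Big\{1,\sum_{i=1}^m d_i^k\Big\}\qquad(k\ge1).\tag{6}$$

For Algorithm 2, we read rule (25) of [7] with absolute values on its summands. They are nonpositive as printed, and the rule is meant there to enforce condition (15). With this reading, the next statement contains [7, Theorems 5 and 7].

**Corollary 1** *Let $L$ be of P-type under Assumption 1, or of R-type under Assumptions 1 and 2. If $\lambda^k\ge0$, (6) holds and $x^k$ minimizes $L_k$ for each $k\ge1$, then the conclusions of Theorem 1 hold with $\varepsilon_k=0$.*

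*Proof* Rule (6) gives $c_k\ge k$ and $\delta_k\le1/k$, so (1) holds. □

## 5 Existence of a global saddle point

For completeness, we deduce [7, Theorems 12–15] from Theorem 1. The deduction follows that of Wang and Li. Dolgopolik [1] develops this passage from local to global saddle points into a general localization principle.

**Definition 3** Let $x^*\in U\subseteq\mathbb R^n$ and $\lambda^*\ge0$. The pair $(x^*,\lambda^*)$ is a *saddle point on $U$* for the parameter $c$ if

$$L(x^*,\lambda,c)\le L(x^*,\lambda^*,c)\le L(x,\lambda^*,c)\qquad(x\in U,\ \lambda\ge0).$$

It is a *global* saddle point if this holds with $U=\mathbb R^n$.

**Theorem 2** *Let $L$ be of P-type under Assumption 1, or of R-type under Assumptions 1 and 2. Let $\lambda^*\ge0$, and suppose that*

(i) *every $x^*\in X^*$ has a neighborhood on which $(x^*,\lambda^*)$ is a saddle point for all large $c$;*

(ii) *$G(\alpha_0)\cap F(\alpha_0)$ is bounded for some $\alpha_0>0$.*

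*Then there is $c^*>0$ such that $(x^*,\lambda^*)$ is a global saddle point for all $x^*\in X^*$ and $c\ge c^*$. If every $Q(\cdot,t)$ is convex, it suffices in (i) to have one value of $c$ for each $x^*$.*

*Proof* For $x^*\in X^*$, $\lambda\ge0$ and $c>0$, property $(H_1)$ gives

$$L(x^*,\lambda,c)\le\beta_f(0)=L(x^*,0,c).$$

Hence $(x^*,\lambda^*)$ is a saddle point on a set $U\ni x^*$ if and only if

$$L(x,\lambda^*,c)\ge\beta_f(0)\qquad(x\in U).\tag{7}$$

Suppose that (7), with $U=\mathbb R^n$, fails along a sequence $c_k\to+\infty$. Set $\lambda^k=\lambda^*$ and $\varepsilon_k=1/k$. Condition (1) holds, trivially in the P-type case and by $(H_2')$ in the R-type case. Since $-\infty<\inf L_k<\beta_f(0)$, we can choose $x^k\in S_k$ with $L_k(x^k)<\beta_f(0)$. By (ii) and Theorem 1, $\{x^k\}$ is bounded and has a limit point $z\in X^*$. But by (i), inequality (7) holds on a fixed neighborhood of $z$ for all large $c$. This is a contradiction.

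If every $Q(\cdot,t)$ is convex, then $Q(0,t)=0$ implies that $Q(cs,t)/c$ is nondecreasing in $c$ while $cs<a$. Thus $L(x,\lambda^*,c)$ is nondecreasing in $c$, and (7) for one value of $c$ implies (7) for all larger values. □

## 6 Conclusions

Under the hypotheses of Wang and Li, the convergence of PALM and RALM follows from the single estimate (4). The estimate combines an upper bound on each dual value with a lower bound by a linear penalty function. The difference between the two methods enters only through $\delta_k$, and the difference between $a<+\infty$ and $a=+\infty$ only through $b_M$.
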